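\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lemma}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Remark}[Thm]{Remark}
\newtheorem{Assumptions}[Thm]{Assumptions}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\hkappa}{\hat{\kappa}}
\newcommand{\halpha}{\hat{\alpha}}
\newcommand{\cpi}{\check{\pi}}
\newcommand{\ckappa}{\check{\kappa}}
\newcommand{\calpha}{\check{\alpha}}
\newcommand{\sint}{\mathbin{\raisebox{0.2ex}{$\scriptstyle\bullet$}}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sign}

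\title{A short proof of the Bellman equation for power utility with semimartingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nutz proved that the opportunity process for power utility in a general semimartingale market solves a Bellman equation whenever the value is finite and attained. The portfolio constraints are closed and predictable, with a radial condition for positive exponents, and need not be convex. We give a short proof of this theorem under the same assumptions. It uses only textbook stochastic calculus: neither the dynamic programming principle nor a measurable selection theorem is invoked. The same tools give the minimality of the opportunity process and, for positive exponents or convex constraints, the verification theorem.
\end{abstract}

\section{Introduction}

For an investor with power utility, the best conditional expected utility from wealth $x$ at time $t$ has the form $L_tx^p/p$. The factor $L$ is known as the opportunity process. The main theorem of Nutz \cite[Theorem~3.2]{N12} describes $L$ locally, for arbitrary semimartingale returns and closed, possibly nonconvex constraints satisfying (C1)--(C3) below. If the value is finite and attained, every optimal portfolio maximizes an explicit random function $g$ at almost every state and date, and the maximum determines the drift of $L$.

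The proof in \cite{N12}, the only one we know in this generality, has three layers. The value process and the martingale optimality principle are imported from \cite{N10}. Drift rates are then compared, which for $p<0$ involves two auxiliary classes of strategies and results on semimartingales with nonintegrable drift. The longest part constructs a measurable maximizing sequence for $g$. It rests on semicontinuity properties that change with the sign of $p$, and on a measurable maximum theorem. For $p>0$ it also requires tempering the jump measure, proving that the tempered maximizers are asymptotically optimal, and differentiating under the integral sign to see that they keep wealth positive.

We prove the full theorem from three observations. First, an optimal strategy is given, so $L$ can be written down as a \emph{single conditional expectation}. Switching to that strategy at a stopping time yields an inequality which replaces the optimality principle. Second, the terms in It\^o's formula that may fail to be locally integrable all have the sign of $p$. Hence \emph{one identity in expectation} holds for every strategy. Third, \emph{nothing has to be maximized}. It is enough to select some portfolio that does better than the optimal one wherever such a portfolio exists. For this we only need $g$ to be a pointwise limit of continuous functions, which is seen by truncating its integrand; the selection is then made by bisection. All three steps are proved below, and no result of \cite{N10,N12} is assumed.

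We keep several ideas from those papers: the It\^o computation and the modification of a strategy on a predictable set are those of \cite[Lemmas~3.4 and~3.7]{N12}, while switching and the argument for $L_->0$ appear in \cite[Remark~3.3 and Lemma~3.5]{N10}. The overall scheme is the policy improvement argument of Howard \cite{Ho}; see Jacka and Mijatovi\'c \cite{JM} for continuous time. The opportunity process is also tied to the optimizer, by way of duality, in Kallsen and Muhle-Karbe \cite{KMK}. Our verification argument adapts a perturbation that Herdegen, Hobson and Jerome \cite{HHJ} introduced for the Merton problem.

Section~\ref{se:prelim} fixes the model and the notation. Section~\ref{se:bellman} states and proves the theorem, with the bisection argument placed in Appendix~\ref{se:selection}. Sections~\ref{se:min} and~\ref{se:verif} are not needed for that proof. They recover the minimality theorem of \cite{N12} and those of its verification theorems that involve only the candidate strategy.

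\section{Preliminaries}\label{se:prelim}

We use the model of \cite{N12} and the notation of Jacod and Shiryaev \cite{JS}. Thus $\sint$ denotes integration with respect to a process or a measure on $[0,T]$, and $*$ integration with respect to a random measure. Stopping times take values in $[0,T]$, and a localizing sequence $(\tau_n)$ is increasing with $P[\tau_n=T]\to1$. We put $0\cdot\infty=0$, and $0^p=\infty$ if $p<0$.

Besides It\^o's formula and the basic properties of characteristics, we use three standard facts. A semimartingale $Y$ is special if and only if $\sup_{s\le\cdot}|Y_s-Y_0|$ is locally integrable \cite[I.4.23]{JS}. A predictable martingale of finite variation is constant \cite[I.3.16]{JS}. A c\`adl\`ag supermartingale $Y$ with $Y_T>0$ satisfies $Y,Y_->0$.

\subsection{The optimization problem}

Let $T<\infty$ and let $(\Omega,\cF,(\cF_t)_{t\le T},P)$ satisfy the usual conditions, with $\cF_0$ trivial. The returns are an $\R^d$-valued semimartingale $R$ with $R_0=0$. Let $\mu(dt)=dt$ if there is intermediate consumption and $\mu=0$ otherwise, and put $\mu^\circ=\mu+\delta_T$.

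We write $\cA^0$ for the set of pairs $\alpha=(\pi,\kappa)$ in which the portfolio $\pi$ is predictable and $R$-integrable with $\pi^\top\Delta R>-1$, and the propensity to consume $\kappa\ge0$ is optional with $\int_0^T\kappa_t\,dt<\infty$ and $\kappa_T=1$. For a fixed capital $x_0>0$, wealth and consumption are
\[
X(\alpha)=x_0\cE(\pi\sint R-\kappa\sint\mu),\qquad c(\alpha)=\kappa X(\alpha).
\]
Both $X(\alpha)$ and $X_-(\alpha)$ are strictly positive. Given sets $\sC_t(\omega)\subseteq\R^d$ containing $0$, the admissible strategies are $\cA=\{(\pi,\kappa)\in\cA^0:\pi\in\sC\text{ everywhere}\}$.

Fix $p\in(-\infty,0)\cup(0,1)$ and a strictly positive c\`adl\`ag adapted process $D$ with $E[\int_0^TD\,d\mu^\circ]<\infty$. With $\beta=1/(1-p)$ and $q=p/(p-1)$, the utility and its conjugate are
\[
U_t(k)=D_tk^p/p,\qquad U_t^*(l)=\max_{k\ge0}\{U_t(k)-lk\}=-D_t^\beta l^q/q,\quad l>0.
\]
The maximum is attained only at $k=(D_t/l)^\beta$. Set
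\[
J(\alpha)=E\Big[\int_0^TU(c(\alpha))\,d\mu^\circ\Big],\qquad u(x_0)=\sup_{\alpha\in\cA}J(\alpha).
\]
The constant strategy $(0,1)\in\cA$ has wealth in $[x_0e^{-T},x_0]$, so $u(x_0)>-\infty$. We call $\alpha\in\cA$ \emph{optimal} if $J(\alpha)=u(x_0)<\infty$.

\subsection{Opportunity process}

The utility that $\alpha$ produces from one unit of wealth at a stopping time $\tau$ is
\[
\xi_\tau(\alpha)=\int_{[\tau,T]}U_s\big(c_s(\alpha)/X_\tau(\alpha)\big)\,\mu^\circ(ds).
\]
It depends only on the restriction of $\alpha$ to $(\tau,T]$. The \emph{opportunity process} is the c\`adl\`ag process $L$ with
\begin{equation}\label{eq:opp}
p^{-1}L_t=\esssup_{\alpha\in\cA}E[\xi_t(\alpha)|\cF_t],\qquad t\in[0,T].
\end{equation}
This is the defining relation of \cite{N12}, divided by $X_t^p$. In our situation the existence of $L$ is part of Lemma~\ref{le:switch}. For a positive process $\ell$ and $\alpha\in\cA^0$, let
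\[
Z^\ell(\alpha)=p^{-1}\ell X(\alpha)^p+U(c(\alpha))\sint\mu .
\]
This process has the sign of $p$, and its initial value $Z_0^\ell$ does not depend on $\alpha$.

\subsection{Semimartingale characteristics}\label{se:char}

Let $\ell$ be a special semimartingale with $\ell,\ell_->0$, and let $h:\R^d\to\R^d$ be bounded with $h(x)=x$ near $0$. We take the differential characteristics of $(R,\ell)$ for the truncation $(x,x')\mapsto(h(x),x')$, relative to a predictable increasing process $A$ with $dt\ll dA$. The first characteristic is $(b^R,a^\ell)$; thus $a^\ell$ is the \emph{drift rate} of $\ell$, meaning that $\ell-a^\ell\sint A$ is a local martingale. Further, $\langle R^c\rangle=c^R\sint A$ and $\langle R^c,\ell^c\rangle=c^{R\ell}\sint A$, and the jump measure $\mu^{R,\ell}$ has the compensator $F_t(d(x,x'))\,dA_t$. Unless another measure is named, ``a.e.'' and ``null'' refer to $P\otimes A$.

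Since $\ell$ is special \cite[II.2.29]{JS} and $1_{\{\ell_-+x'\le0\}}*\mu^{R,\ell}=0$, we can choose $F$ so that, for all $(\omega,t)$,
\begin{equation}\label{eq:F}
\int(|x|^2+|x'|^2)\wedge(1+|x'|)\,dF<\infty,\qquad F\{\ell_-+x'\le0\}=0.
\end{equation}
Let $\phi(z)=((1+z)^p-1)/p$ for $z\ge-1$ and $\phi(z)=\phi(-1)$ for $z<-1$. Then $\phi:\R\to[-\infty,\infty)$ is continuous, it is concave on $[-1,\infty)$, and $p\phi\ge-1$. For $y\in\R^d$, define
\begin{align}
Q(y)&=\ell_-y^\top b^R+y^\top c^{R\ell}+\tfrac{p-1}{2}\,\ell_-y^\top c^Ry,\notag\\
\psi(y)&=(\ell_-+x')\,\phi(y^\top x)-\ell_-y^\top h(x),\notag\\
g^\ell(y)&=Q(y)+\int\psi(y)\,dF.\label{eq:g}
\end{align}
For fixed $(\omega,t,y)$ there is a constant $C$ such that $|\psi(y)|\le C(|x|^2+|x||x'|)$ for small $|x|$, and $p\psi(y)\ge-C(1+|x'|)$ $F$-a.e. By \eqref{eq:F}, $g^\ell$ is therefore a well-defined predictable function with values in $\R\cup\{\sgn(p)\infty\}$.

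\subsection{Constraints}

Positivity of wealth is expressed by the convex sets
\[
\sC^0=\{y:F\{y^\top x<-1\}=0\},\qquad \sC^{0,*}=\{y:F\{y^\top x\le-1\}=0\},
\]
which involve only the jumps of $R$. Indeed, compensating $1_{\{\pi^\top x\le-1\}}*\mu^{R,\ell}$ shows that a predictable $\pi$ satisfies $\pi^\top\Delta R>-1$ if and only if $\pi\in\sC^{0,*}$ a.e. From the definitions and the concavity of $\phi$,
\begin{gather}
ry\in\sC^{0,*}\quad\text{and}\quad g^\ell(ry)\ge rg^\ell(y)\qquad\text{for }y\in\sC^0,\ r\in(0,1),\label{eq:scale}\\
g^\ell=-\infty\ \text{ on }\ \sC^0\setminus\sC^{0,*}\qquad\text{if }p<0.\label{eq:boundary}
\end{gather}
The conditions imposed on $\sC$ in \cite{N12} are the following.
\begin{itemize}
\item[(C1)] The set $\{\sC\cap G\ne\varnothing\}$ is predictable for every closed $G\subseteq\R^d$.
\item[(C2)] The values of $\sC$ are closed.
\item[(C3)] If $p\in(0,1)$, there is a $(0,1)$-valued process $\underline\eta$ such that, a.e., $ry\in\sC$ for all $y\in(\sC\cap\sC^0)\setminus\sC^{0,*}$ and $r\in(\underline\eta,1)$.
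\end{itemize}

\section{The Bellman equation}\label{se:bellman}

For continuous prices, the equation below goes back to Mania and Tevzadze \cite{MT} and to Hu, Imkeller and M\"uller \cite{HIM}. Quadratic counterparts are due to \v{C}ern\'y and Kallsen \cite{CK} and to Czichowsky and Schweizer \cite{CS}. \v{C}ern\'y and Ruf \cite{CR} have recently studied when unconstrained local criteria similar to \eqref{eq:g} have a predictable and $R$-integrable maximizer. Our task is different: a globally optimal strategy is given, and we must show that it is a pointwise maximizer.

\begin{Assumptions}\label{as:main}
We have $u(x_0)<\infty$, an optimal strategy exists, and (C1)--(C3) hold.
\end{Assumptions}

\begin{Thm}[{Nutz \cite[Theorem~3.2]{N12}}]\label{th:main}
Under Assumptions~\ref{as:main}, the opportunity process $L$ is a special semimartingale with $L,L_->0$ and $L_T=D_T$, and
\begin{equation}\label{eq:bellman}
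-p^{-1}a^L=U^*(L_-)\frac{d\mu}{dA}+\max_{y\in\sC\cap\sC^0}g^L(y)\qquad\text{a.e.}
\end{equation}
Every optimal strategy $(\hpi,\hkappa)$ satisfies
\begin{equation}\label{eq:optimal}
\hkappa=(D/L)^\beta\quad P\otimes\mu^\circ\text{-a.e.},\qquad \hpi\in\argmax_{\sC\cap\sC^0}g^L\quad\text{a.e.}
\end{equation}
In particular, its wealth is $\hat X=x_0\cE(\hpi\sint R-(D/L)^\beta\sint\mu)$ and its consumption is $(D/L)^\beta\hat X$, $P\otimes\mu^\circ$-a.e.
\end{Thm}

\begin{Remark}
Splitting off the $F$-integrable term $x'y^\top h(x)$ from $\psi(y)$ turns \eqref{eq:g} into the formula for $g$ in \cite{N12}. That paper also rewrites \eqref{eq:bellman} as a backward stochastic differential equation by decomposing the martingale part of $L$; we do not repeat this change of notation.
\end{Remark}

The proof uses three lemmas, one for each observation in the Introduction. The first does not need (C1)--(C3).

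\begin{Lemma}\label{le:switch}
Let $\halpha$ be optimal. Then $L$ exists and is a special semimartingale with $L,L_->0$ and $L_T=D_T$. The process $Z^L(\halpha)$ is a martingale, and
\begin{equation}\label{eq:switch}
E[Z^L_\tau(\alpha)]\le Z^L_0\qquad\text{for all }\alpha\in\cA\text{ and all stopping times }\tau.
\end{equation}
\end{Lemma}

\begin{proof}
We \emph{define} a c\`adl\`ag semimartingale $L$ by requiring $Z^L(\halpha)$ to be the martingale with terminal value $\int_0^TU(c(\halpha))\,d\mu^\circ$, and check \eqref{eq:opp} afterwards. Then $L_T=D_T$, $Z_0^L=u(x_0)$ and $p^{-1}L_\tau=E[\xi_\tau(\halpha)|\cF_\tau]$. As $pU\ge0$, the process $LX(\halpha)^p$ is a supermartingale. Its terminal value is strictly positive, so $L,L_->0$.

For $\alpha,\alpha'\in\cA$, the strategy $\alpha\oplus_\tau\alpha'=\alpha1_{[0,\tau]}+\alpha'1_{(\tau,T]}$ is admissible and
\[
J(\alpha\oplus_\tau\alpha')=E\Big[\int_0^\tau U(c(\alpha))\,d\mu+X_\tau(\alpha)^p\,E[\xi_\tau(\alpha')|\cF_\tau]\Big].
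\]
No integrability is needed here, since all terms have the same sign. In particular, $E[Z_\tau^L(\alpha)]=J(\alpha\oplus_\tau\halpha)\le u(x_0)$, which is \eqref{eq:switch}. Switching in the other direction gives
\begin{equation}\label{eq:cond}
E[\xi_\tau(\alpha)|\cF_\tau]\le p^{-1}L_\tau .
\end{equation}
Indeed, let $\sigma=\tau$ on the event where \eqref{eq:cond} fails and $\sigma=T$ elsewhere. If that event had positive probability, then $J(\halpha\oplus_\sigma\alpha)>E[Z^L_\sigma(\halpha)]=u(x_0)$. Since \eqref{eq:cond} is an equality for $\halpha$, we obtain \eqref{eq:opp}.

Finally, take $\alpha=(0,1)$ in \eqref{eq:switch} if $p>0$, and in \eqref{eq:cond} if $p<0$. This shows $E[L_\tau]<\infty$ for every $\tau$. For $\tau_n=\inf\{t:L_t>n\}\wedge T$ we have $\sup_{t\le\tau_n}L_t\le n+L_{\tau_n}$, so $L$ is special.
\end{proof}

For $\ell$ as in Section~\ref{se:char}, we introduce the Hamiltonian
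\[
H^\ell(y,k)=p^{-1}a^\ell+\{U(k)-\ell_-k\}\frac{d\mu}{dA}+g^\ell(y),\qquad y\in\R^d,\ k\ge0.
\]
The only infinite value that its terms can take is $\sgn(p)\infty$. This value is also allowed on both sides of the next formula.

\begin{Lemma}\label{le:dynkin}
Let $\alpha=(\pi,\kappa)\in\cA^0$ and $X=X(\alpha)$. There is a localizing sequence $(\tau_n)$ such that $X_-^p(pH^\ell(\alpha))^-$ is $P\otimes A$-integrable on $[0,\tau_n]$ and
\begin{equation}\label{eq:dynkin}
E[Z^\ell_\tau(\alpha)]=Z_0^\ell+E\Big[\int_0^\tau X_-^pH^\ell(\alpha)\,dA\Big]\qquad\text{for all stopping times }\tau\le\tau_n.
\end{equation}
\end{Lemma}

\begin{proof}
Write $z=\pi^\top x$. The process $K=\pi\sint R-z1_{\{|z|>1\}}*\mu^{R,\ell}$ has bounded jumps and hence is special. Its drift rate is
\[
a^K=\pi^\top b^R+\int\big(z1_{\{|z|\le1\}}-\pi^\top h(x)\big)\,dF,
\]
as one reads off from the canonical representation of $R$ on each set $\{|\pi|\le n\}$. It\^o's formula gives
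\begin{equation}\label{eq:ito}
Z^\ell(\alpha)=Z_0^\ell+X_-^p\sint S+(X_-^pW)*\mu^{R,\ell}+(X_-^pU(\kappa))\sint\mu,
\end{equation}
where the sum over the jumps converges absolutely and
\begin{align*}
S&=p^{-1}\ell+\ell_-\sint K-(\ell_-\kappa)\sint\mu+\big(\pi^\top c^{R\ell}+\tfrac{p-1}2\,\ell_-\pi^\top c^R\pi\big)\sint A,\\
W&=(\ell_-+x')\,\phi(z)-\ell_-z1_{\{|z|\le1\}}.
\end{align*}
The semimartingale $S$ is special. Inserting $a^K$ into its drift rate $a^S$, we find
\begin{equation}\label{eq:sum}
a^S+\int W\,dF+U(\kappa)\frac{d\mu}{dA}=H^\ell(\alpha).
\end{equation}

Because $p\phi\ge-1$, the jumps of the finite increasing process $(X_-^p(pW)^-)*\mu^{R,\ell}$ are at most $X_-^p(\ell+|p|\ell_-)$. As $X_-^p$ is locally bounded and $\ell$ is special, this process is locally integrable. Choose $(\tau_n)$ so that it is integrable at $\tau_n$, and so that $X_-^p\sint S$ stopped at $\tau_n$ is a martingale plus a drift of integrable variation. Now take expectations in \eqref{eq:ito}, compensate $W^+$ and $W^-$ separately, and use \eqref{eq:sum}. The only terms that can have infinite expectation come from $(pW)^+$ and $U(\kappa)$, and both enter with the sign of $p$.
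\end{proof}

The last lemma is proved by truncation and bisection in Appendix~\ref{se:selection}.

\begin{Lemma}\label{le:select}
Assume (C1) and (C2), and let $\gamma$ be a real-valued predictable process. There are predictable processes $\pi^1,\pi^2,\dots$ such that, at every $(\omega,t)$, the set $\{y\in\sC\cap\sC^0:g^\ell(y)>\gamma\}$ is empty or contains one of the $\pi^m$. Moreover, $\{\rho\in\sC\cap\sC^{0,*}\}$ is predictable for every predictable $\R^d$-valued $\rho$.
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\halpha=(\hpi,\hkappa)$ be any optimal strategy. By Lemma~\ref{le:switch} we may take $\ell=L$, and we drop this superscript.

\emph{Step 1: the Hamiltonian.} Since $Z(\halpha)$ is a martingale, Lemma~\ref{le:dynkin} shows that $(\hat X_-^pH(\halpha))\sint A$, stopped at $\tau_n$, has integrable variation and has mean zero at all stopping times. So it is a martingale. It is also predictable, because $D$ and $\hkappa$ contribute only to its continuous part. Hence
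\begin{equation}\label{eq:zero}
H(\halpha)=0\quad\text{a.e.},
\end{equation}
and in particular all terms of $H(\halpha)$ are finite a.e. Moreover, \eqref{eq:switch} and \eqref{eq:dynkin} give
\begin{equation}\label{eq:noimprove}
\alpha\in\cA\ \text{ and }\ H(\alpha)\ge0\ \text{ a.e.}\quad\Longrightarrow\quad H(\alpha)=0\ \text{ a.e.}
\end{equation}

\emph{Step 2: consumption.} The process $\kappa^*=(D/L)^\beta$ is c\`adl\`ag with $\kappa_T^*=1=\hkappa_T$, so $(\hpi,\kappa^*)\in\cA$. Outside a $P\otimes\mu$-null set we have $L=L_-$, and there $\kappa^*$ is the unique maximizer of $U(k)-L_-k$. Thus $H(\hpi,\kappa^*)\ge H(\halpha)=0$ a.e., and equality holds by \eqref{eq:noimprove}. This proves $\hkappa=\kappa^*$ $P\otimes\mu^\circ$-a.e., and \eqref{eq:zero} becomes
\[
-p^{-1}a^L=U^*(L_-)\frac{d\mu}{dA}+g(\hpi).
\]
As $\hpi\in\sC\cap\sC^0$ a.e., it remains to show that, a.e., $g\le g(\hpi)$ on $\sC\cap\sC^0$.

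\emph{Step 3: the portfolio.} For a predictable process $\rho$, consider the predictable set
\[
N(\rho)=\{\rho\in\sC\cap\sC^{0,*},\ g(\rho)>g(\hpi)\}.
\]
Let $\pi=\rho$ on $N(\rho)\cap\{|\rho|\le n\}$ and $\pi=\hpi$ elsewhere. Then $(\pi,\hkappa)\in\cA$ and $H(\pi,\hkappa)=g(\pi)-g(\hpi)\ge0$ a.e. Applying \eqref{eq:noimprove} for each $n$, we see that $N(\rho)$ is null.

Take $(\pi^m)$ from Lemma~\ref{le:select} with $\gamma=g(\hpi)1_{\{|g(\hpi)|<\infty\}}$. Fix a point $(\omega,t)$ at which $g(\hpi)$ is finite and (C3) applies, and which lies in none of the countably many null sets $N(r\pi^m)$ with $r\in(0,1]$ rational. Suppose that $g(y)>g(\hpi)$ for some $y\in\sC\cap\sC^0$. We may take $y=\pi^m$ for some $m$, and then $y\notin\sC^{0,*}$ because our point is not in $N(\pi^m)$. If $p<0$, this contradicts \eqref{eq:boundary}. If $p>0$, then (C3) and \eqref{eq:scale} give
\[
ry\in\sC\cap\sC^{0,*},\qquad g(ry)\ge rg(y)>g(\hpi)
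\]
for rational $r<1$ close to $1$. So the point lies in $N(r\pi^m)$, again a contradiction.
\end{proof}

\section{Minimality of the opportunity process}\label{se:min}

Lemma~\ref{le:dynkin} applies equally to other solutions of the equation. We use the notion of \cite[Definition~4.1]{N12}, expressed in joint characteristics as in \cite[Remark~4.4]{N12}.

\begin{Def}
A \emph{solution of the Bellman equation} consists of a special semimartingale $\ell$ with $\ell,\ell_->0$ and $\ell_T=D_T$, and a strategy $\calpha=(\cpi,\ckappa)\in\cA$, such that \eqref{eq:bellman} and \eqref{eq:optimal} hold with $(\ell,\cpi,\ckappa)$ in place of $(L,\hpi,\hkappa)$.
\end{Def}

\begin{Lemma}\label{le:super}
Let $(\ell,\calpha)$ be a solution. Then $Z^\ell(\calpha)$ is a local martingale. Let $\alpha=(\pi,\kappa)\in\cA^0$ satisfy $g^\ell(\pi)\le g^\ell(\cpi)$ a.e., as every $\alpha\in\cA$ does. If $Z^\ell(\alpha)$ is bounded below by a martingale, then it is a supermartingale.
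\end{Lemma}

\begin{proof}
We have $H^\ell(\alpha)\le H^\ell(\calpha)=0$ a.e. By \eqref{eq:dynkin}, as functions of the stopping time $\tau\le\tau_n$, the expectation $E[Z^\ell_\tau(\calpha)]$ is constant, and $E[Z_\tau^\ell(\alpha)]$ is finite and nonincreasing. So the two processes stopped at $\tau_n$ are a martingale and a supermartingale. For the second, the lower bound and Fatou's lemma remove the stopping.
\end{proof}

\begin{Thm}[{Nutz \cite[Theorem~4.5]{N12}}]
Under Assumptions~\ref{as:main}, $(L,\halpha)$ is a solution for every optimal $\halpha$, and $L\le\ell$ for every solution $(\ell,\calpha)$.
\end{Thm}

\begin{proof}
The first claim is Theorem~\ref{th:main}. For the second we argue as in \cite{N12}. If $p>0$, then $Z^\ell(\halpha)\ge0$ is a supermartingale with the same terminal value as the martingale $Z^L(\halpha)$, whence $\ell\ge L$. If $p<0$, the negative local martingale $Z^\ell(\calpha)$ is a submartingale, so $p^{-1}\ell_t\le E[\xi_t(\calpha)|\cF_t]\le p^{-1}L_t$.
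\end{proof}

\section{Verification}\label{se:verif}

We now drop Assumptions~\ref{as:main} and start from a solution $(\ell,\calpha)$. For $p<0$, a competing strategy need not satisfy the lower bound in Lemma~\ref{le:super}. In \cite{N12} this case is handled by constructing a deflator from directional derivatives of $g^\ell$. Following the idea of \cite[Section~5]{HHJ}, we instead obtain the bound by mixing the competitor with the candidate. This requires that, a.e.,
\begin{equation}\label{eq:segment}
g^\ell\big(\lambda y+(1-\lambda)\cpi\big)\le g^\ell(\cpi)\qquad\text{for all }y\in\sC\cap\sC^{0,*},\ \lambda\in[0,1].
\end{equation}
The condition is automatic when $\sC$ is convex.

\begin{Thm}\label{th:verif}
Let $(\ell,\calpha)$ be a solution, and assume that $p\in(0,1)$ or that \eqref{eq:segment} holds. Then $Z^\ell(\calpha)$ is a martingale if and only if $u(x_0)<\infty$, $\calpha$ is optimal and $\ell=L$.
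\end{Thm}

\begin{proof}
The ``if'' part is contained in Lemma~\ref{le:switch}. Conversely, let $Z^\ell(\calpha)$ be a martingale, so that $J(\calpha)=Z_0^\ell$ is finite, and let $\alpha=(\pi,\kappa)\in\cA$. If $p>0$, then $Z^\ell(\alpha)\ge0$ and Lemma~\ref{le:super} gives $J(\alpha)\le J(\calpha)$.

If $p<0$, let $(X,c)$ and $(\check X,\check c)$ be the wealth and consumption of $\alpha$ and $\calpha$, and define
\[
\bar\alpha=\Big(\frac{X_-\pi+\check X_-\cpi}{X_-+\check X_-},\ \frac{c+\check c}{X+\check X}\Big)\in\cA^0 .
\]
By linearity of the wealth equation, $\bar\alpha$ has wealth $(X+\check X)/2\ge\check X/2$ and consumption $(c+\check c)/2\ge\check c/2$. Hence $Z^\ell(\bar\alpha)\ge2^{-p}Z^\ell(\calpha)$. By \eqref{eq:segment} and Lemma~\ref{le:super}, $Z^\ell(\bar\alpha)$ is a supermartingale, and the concavity of $U$ yields
\[
\tfrac12J(\alpha)+\tfrac12J(\calpha)\le J(\bar\alpha)\le Z_0^\ell=J(\calpha).
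\]

So $\calpha$ is optimal in both cases. By Lemma~\ref{le:switch}, $Z^L(\calpha)$ is a martingale. It has the same terminal value as $Z^\ell(\calpha)$, and therefore $\ell=L$.
\end{proof}

\begin{Remark}
Together with Lemma~\ref{le:super}, this contains Theorems~5.2(i), 5.13 and~5.15 of \cite{N12}; the last two are stated for $pZ^\ell(\calpha)$. Theorem~5.15 is the convex case. Theorem~5.13 assumes $G^\ell(y,\cpi)\le0$ for $y\in\sC\cap\sC^{0,*}$, where $G^\ell(y,\cpi)$ is obtained by differentiating $Q$ and the integrand $\psi$ in \eqref{eq:g} at $\cpi$ in the direction $y-\cpi$. As both are concave along this segment, the left side of \eqref{eq:segment} is at most $g^\ell(\cpi)+\lambda G^\ell(y,\cpi)$, so \eqref{eq:segment} holds.
\end{Remark}

\appendix
\section{Proof of Lemma~\ref{le:select}: Selection by bisection}\label{se:selection}

Call a real function of $(\omega,t,y)$ a \emph{Carath\'eodory function} if it is predictable for fixed $y$ and continuous in $y$. Such a function is jointly measurable. By (C1) and (C2), $\dist(y,\sC)$ is an example. This already gives the last claim of the lemma, since
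\[
\{\rho\in\sC\cap\sC^{0,*}\}=\big\{\dist(\rho,\sC)=0,\ F\{\rho^\top x\le-1\}=0\big\}.
\]

As $F\{|x|>1/n\}<\infty$, bounded convergence shows that
\[
g_n(y)=Q(y)+\int_{\{|x|>1/n\}}(-n)\vee(\psi(y)\wedge n)\,dF
\]
is a Carath\'eodory function. Since $\psi(y)$ vanishes for $x=0$, monotone convergence applied to $\psi(y)^+$ and $\psi(y)^-$ gives $g_n\to g^\ell$ pointwise. For $m\ge1$, put
\[
e_m(y)=\dist(y,\sC)+\int\min\{(1+y^\top x)^-,|x|^2,1\}\,dF+\sum_{n\ge m}\min\big\{(\gamma+\tfrac1m-g_n(y))^+,2^{-n}\big\}.
\]
By dominated convergence, $e_m$ is a nonnegative Carath\'eodory function. It vanishes at $y$ exactly when $y\in\sC\cap\sC^0$ and $g_n(y)\ge\gamma+1/m$ for all $n\ge m$. Therefore
\[
\{y\in\sC\cap\sC^0:g^\ell(y)>\gamma\}=\bigcup_{m\ge1}\{y:e_m(y)=0\},
\]
and it suffices to find a predictable $\pi^m$ which is a zero of $e_m$ wherever $e_m$ has one.

This is done by a classical construction (see \cite{Ro} for the general theory). Enumerate the closed dyadic cubes of $\R^d$. A cube $I$ contains a zero of $e_m$ if and only if $\inf_{I\cap\mathbb Q^d}e_m=0$, which is a predictable condition. Where no cube contains a zero, set $\pi^m=0$. Elsewhere, let $I_0$ be the first cube of side $1$ that contains a zero, and let $I_{j+1}$ be the first cube of side $2^{-j-1}$ inside $I_j$ that contains a zero. The centers of the $I_j$ are predictable and converge. Their limit $\pi^m$ is a zero of $e_m$ by continuity.\qed

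\end{document}
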